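# Fair Split: Learning Halfspaces over Sparse Vectors at the Conjectured Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agnostic learning of halfspaces over 3-sparse vectors in $\{-1,0,1\}^d$ is a basic example of a task where extra data buys running time. Without computational limits, $O(d/\varepsilon^2)$ examples suffice. Daniely, Linial and Shalev-Shwartz gave a polynomial-time learner that uses $\tilde O(d^2/\varepsilon^2)$ examples, and conjectured that $\tilde O(d^{3/2}/\varepsilon^2)$ are enough. We prove this rate, for arbitrary real weights and arbitrary label noise, whenever one of the three active features depends weakly on each of the other two taken separately. For a general distribution our learner uses $\tilde O(\sqrt\kappa\,d^{3/2}/\varepsilon^2)$ examples, where $\kappa=O(d)$ measures that dependence. For $k$-sparse vectors the exponent is $k/2$. We do not prove the conjecture when $\kappa$ is large.

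The learner is a single semidefinite program. Its analysis rests on a structure theorem that holds for all real vectors $a,b$: the threshold functions of $a_i+b_j$ are dominated by one kernel whose reshaping has nearly minimal nuclear norm.

## 1 Introduction

Many prediction problems describe an instance by a few items from a large catalogue. A search query has a few words, and a recommendation involves a user, a product and a context. A linear classifier gives each item a weight and compares the total with a threshold. It has few parameters, but fitting them to noisy labels is computationally hard.

We study the formulation of [DLS13]. Instances are vectors in $\{-1,0,1\}^d$ with at most $k$ nonzero entries, for a fixed $k\ge2$. The learner receives independent labeled examples, with no assumption on the labels. With probability $9/10$ it must output a classifier whose error exceeds that of the best halfspace by at most $\varepsilon$. The output need not be a halfspace.

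For $k=3$, [DLS13] gave an efficient learner with $\tilde O(d^2/\varepsilon^2)$ examples, based on the matrix prediction method of [HKS12]. They showed that an exponent below $3/2$ would improve known algorithms for refuting random formulas. They conjectured that $\tilde O(d^{3/2}/\varepsilon^2)$ examples suffice.

The exponent $3/2$ is familiar from tensor completion [BM16, FR19] and from refutation of 3-XOR [AGK21]. Those methods handle short combinations of rank-one tensors, which covers halfspaces with small integer weights. General halfspaces can need exponentially large weights. We know of no published proof of the conjectured rate for them, even under the uniform distribution.

To state our result, write an instance as a triple $(i,j,\ell)\in[N]\times[N]\times[n]$ with $n\le N$, and a halfspace as
$$h(i,j,\ell)=\operatorname{sign}(a_i+b_j+c_\ell),\qquad \operatorname{sign}(0)=1. \tag{1.1}$$
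For $k=3$ the indices are the three active literals, and $N=n=2d+1$. Section 2 gives the encoding for other $k$. For a distribution $P$ on triples, define
$$\kappa=\max\left\{\max_i\sum_\ell\frac{P(\ell\mid i)^2}{\max\{P(\ell),1/n\}},\ \ \max_j\sum_\ell\frac{P(\ell\mid j)^2}{\max\{P(\ell),1/n\}}\right\}, \tag{1.2}$$
where $i$ and $j$ range over values of positive probability. We always have $1/2\le\kappa\le n$. In Section 5 we show that a polynomial-time learner succeeds with
$$\tilde O\big(\sqrt\kappa\,N\sqrt n/\varepsilon^2\big)=\tilde O\big(\sqrt\kappa\,d^{k/2}/\varepsilon^2\big)$$
examples. It does not need to know $\kappa$.

For $k=3$ this is never worse than the bound of [DLS13], up to logarithms. When $\kappa$ is polylogarithmic, it is the conjectured bound in both $d$ and $\varepsilon$. That case includes:

- the uniform distribution;
- product distributions, and mixtures of them whose weights are at least $1/\mathrm{polylog}(d)$;
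- any joint law of $(i,j)$, with $\ell$ drawn independently;
- all pairwise independent distributions, including those in which $i$ and $j$ determine $\ell$.

Section 3 explains why the direct relaxations fall short. Section 4 defines our relaxation and shows that it contains every halfspace. That step is the main contribution, and it uses no assumption on the distribution.

We borrow several ideas. Removing the third index by Cauchy–Schwarz comes from refutation of random formulas [CGL07, BM16]. Our spectral bound is a variant of the one in [AGK21]. Regrouping a comparison between $a_i+b_j$ and $a_{i'}+b_{j'}$ is Fredman's trick [Fre76]. We control the weights through stable lotteries, a tool from committee selection [CJMW19, JMW20].

Throughout, $\Lambda=\lceil\log_2 4N\rceil$, and $C$ is an absolute constant that may change from line to line.

## 2 Bounds for Comparison

We first put sparse vectors in the form (1.1). List the nonzero literals of a vector, pad the list with blanks to length $k$, and order it by any fixed or randomized rule. The parameter $\kappa$ refers to the chosen rule.

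Let $i$ consist of the first $\lfloor k/2\rfloor$ entries and $j$ of the next $\lfloor k/2\rfloor$, so that $N=(2d+1)^{\lfloor k/2\rfloor}$. For odd $k$, let $\ell$ be the last entry and $n=2d+1$. For even $k$, take $n=1$. Every halfspace then has the form (1.1), with its bias absorbed in $c$.

Halfspaces have VC dimension at most $d+1$, so inefficient empirical risk minimization needs $O(d/\varepsilon^2)$ examples. Efficient learners appear to need more, even when $\kappa$ is constant. The following observation is a planted version of the lower bound in [DLS13].

In *noisy 3-XOR*, $\mathbf x$ is a uniform vector with exactly three nonzero entries. For a hidden $w\in\{\pm1\}^d$, its label is the product of $w_u\mathbf x_u$ over the support, flipped with a fixed probability $\eta<1/2$. Distinguishing these labels from random ones with $d^{3/2-\Omega(1)}$ examples is conjectured to be hard; see [FR19].

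**Proposition 1.** *Suppose that an efficient learner attains any fixed accuracy from $O(m)$ examples when $k=3$ and $\kappa\le2$. Then noisy 3-XOR can be efficiently distinguished from random labels with $O(m)$ examples.*

*Proof.* With the literals in random order, $\kappa\le d/(d-1)\le2$. The majority of three signs is $(z_1+z_2+z_3-z_1z_2z_3)/2$. Hence the halfspace with weights $-w$ has error $\frac12-\frac{1-2\eta}4$. Under random labels, every classifier has error $\frac12$. Run the learner, and test its output on a constant number of fresh examples. ∎

## 3 Relaxation: Unfolding the Tensor?

A halfspace is an $N\times N\times n$ tensor, and one may try to learn an unfolding of it as a matrix. Let $\gamma_2(M)$ be the least value of $\max_r\|U_r\|\max_c\|V_c\|$ over factorizations $M_{rc}=\langle U_r,V_c\rangle$. A *comparison* is a matrix $\mathbf 1[F(r)\ge G(c)]$, where $F$ and $G$ take extended real values. The next fact is standard.

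**Lemma 1.** *If a $0/1$ matrix with at most $N^2$ rows is an entrywise Boolean function of $t$ comparisons, then its $\gamma_2$ norm is at most $(2+4\Lambda)^t$.*

The unfolding with rows $j$ and columns $(i,\ell)$ is determined by one comparison, whatever the weights. This leads to the rate $\tilde O(Nn/\varepsilon^2)$ of [HKS12, DLS13]. For even $k$ the unfolding is the balanced reshaping of [MHWG14], and the exponent is already $k/2$. For odd $k$ it loses a factor $\sqrt n$.

One may instead expand the sign function in a Fourier series. Integer weights of size at most $B$ give a combination of rank-one tensors with total coefficient $O(\log B)$. However, 3-sparse examples can impose $w_{u+2}>w_{u+1}+w_u$ on positive weights. So $\log B$ can be of order $d$, and this route gives nothing in general.

## 4 A Tighter Relaxation: The Reshaped Kernel

Let $K$ be a symmetric matrix indexed by pairs $(i,j)\in[N]^2$. Reshape it so that the first indices label the rows and the second indices label the columns:
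$$K^\square[(i,i'),(j,j')]=K[(i,j),(i',j')].$$

**Definition 1.** $K$ is *$R$-admissible* if $K\succeq0$, its diagonal entries are at most $R\sqrt N$, and the nuclear norm satisfies $\|K^\square\|_*\le RN^2$.

For scale, the all-ones kernel has $\|K^\square\|_*=N^2$. Given $a,b\in\mathbb R^N$ and $c\in\mathbb R$, let $h_c\in\{\pm1\}^{N^2}$ have entries $\operatorname{sign}(a_i+b_j+c)$.

**Theorem 2.** *There is an absolute constant $C_0$ such that, for all $a,b\in\mathbb R^N$, some $\Lambda^{C_0}$-admissible $K$ satisfies $K\succeq h_ch_c^\top$ for every $c\in\mathbb R$.*

Fix $R=\Lambda^{C_0}$, and write $f_\ell\in\mathbb R^{N^2}$ for the $\ell$-th slice of a tensor $f$. Our relaxation is
$$\mathcal F=\big\{f\in[-1,1]^{N\times N\times n}:\ \text{some $R$-admissible $K$ has }K\succeq f_\ell f_\ell^\top\text{ for all }\ell\big\}. \tag{4.1}$$
By Schur complements, $\mathcal F$ has a semidefinite description of size $\mathrm{poly}(N)$. By Theorem 2, it contains every halfspace.

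### Splitting the weights

The proof of Theorem 2 turns three summands into two. If $b_j\approx x+y$, then
$$a_i+b_j+c\approx(a_i+x)+(c+y).$$
This helps when a small supply of numbers $x$ and $y$ serves all the $b_j$. We measure the supply as follows, writing $|\mu|$ for total mass.

**Definition 2.** Let $V\subset\mathbb R$ be finite and nonempty, with $V=-V$. A *scheme* on $V$ is a pair $(\mu,\nu)$ of nonnegative measures on $V$. A *splitting* is a probability measure $\sigma$ on $V\times V$ whose marginals are at most $\mu$ and $\nu$ pointwise. The *error* of the scheme on a number $w$ is the least $\tau$ such that some splitting is supported on $\{|x+y-w|\le\tau\}$. It is $\infty$ if there is no splitting.

Different weights may need very different precisions. We treat the weights as voters who prefer smaller error, and divide a budget among them so that no large group prefers a cheap alternative.

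**Lemma 2.** *Given $V$, numbers $w_1,\dots,w_N$ and a budget $0<W\le N$, there are tolerances $\tau_i\in[0,\infty]$ and at most $\Lambda$ schemes on $V$, each with $|\mu||\nu|\le W$, such that:*

1. *If $\tau_i<\infty$, one of these schemes has error at most $\tau_i$ on $w_i$.*
2. *For every scheme $(\mu,\nu)$ on $V$, the fraction of $i$ for which its error on $w_i$ is strictly below $\tau_i$ is at most $12\Lambda\sqrt{|\mu||\nu|/W}$.*

*When $W<1$, all tolerances can be taken to be $\infty$.*

The second property limits how often translates by different weights can nearly coincide. Frequent coincidences would themselves provide a cheap scheme.

**Lemma 3.** *In the setting of Lemma 2, let $\mu$ be a measure on $V$. For each $i$, let $g_i$ be a partial map from $V$ to $V$ with $|w_i+x-g_i(x)|<\tau_i$ on its domain. Put $n_i(g)=\mu\{x:g_i(x)=g\}$. Then*
$$\sum_{i,i'}\sum_{g\in V}\min\{n_i(g),n_{i'}(g)\}\le576\,\Lambda^5N^2|\mu|/W.$$

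We start from a trivial scheme for $b$ with budget $N$. We then apply Lemma 2 alternately to $a$ and $b$, halving the budget each time. The tolerances cut the sign function into $O(\Lambda)$ pieces.

Each piece is expressed through the schemes of one level, and it vanishes beyond the tolerance of the next level. Lemma 3, applied at that next level, shows that the kernel of the piece is a sum of matrices with few nonzero rows on average. This bounds the nuclear norm. Appendix A gives the full proof. The schemes occur only in the analysis, and the learner never computes them.

## 5 Sample Complexity of the Relaxation

We first bound the Rademacher complexity of $\mathcal F$ on an arbitrary sample $(i_t,j_t,\ell_t)_{t\le m}$. Call an ordered pair $t\ne t'$ *linked* if $\ell_t=\ell_{t'}$. Its *row* is $(i_t,i_{t'})$ and its *column* is $(j_t,j_{t'})$.

Let $D$ be the least positive integer such that no row and no column belongs to more than $D$ linked pairs. This is a version of the butterfly degree of [AGK21], and it can be computed from the sample.

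**Theorem 3.** *For independent uniform signs $\eta_t$,*
$$\mathbb E_\eta\sup_{f\in\mathcal F}\Big(\sum_{t\le m}\eta_tf(i_t,j_t,\ell_t)\Big)^2\le CRn\big(m\sqrt N+\Lambda N^2\sqrt D\big).$$

**Lemma 4.** *Suppose that $\sum_\ell P(i,\ell)^2\le\gamma^2$ for all $i$, and $\sum_\ell P(j,\ell)^2\le\gamma^2$ for all $j$. Then $m$ independent examples have $\mathbb ED\le C(m\gamma+\Lambda)^2$.*

The learner uses three independent batches of $m$ examples, with labels $z_t\in\{\pm1\}$.

1. **Even out the marginals**, by the splitting device used in distribution testing [DK16]. Let $\hat P$ be the empirical law of the first batch. Replace each $i$ by $1+\lfloor N\hat P(i)\rfloor$ copies, and likewise each $j$. Replace each $\ell$ by $1+\lfloor n\hat P(\ell)\rfloor$ copies. Send each index of each later example to an independent uniform copy.
2. **Solve the relaxation.** On the second batch, maximize $\frac1m\sum_tz_tf(i_t,j_t,\ell_t)$ to accuracy $1/m$. Here $f$ ranges over the set (4.1) for the domain $[2N]\times[2N]\times[2n]$.
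3. **Round.** For an original instance, let $\bar f$ be the average of the solution over its random encodings. Output $\operatorname{sign}(\bar f-\vartheta)$, where $\vartheta$ minimizes the error on the third batch.

**Theorem 4.** *The learner runs in time $\mathrm{poly}(N,m)$. For every distribution of labeled examples and every $\varepsilon\in(0,1)$, if*
$$m\ge\Lambda^C\,\frac{\sqrt\kappa\,N\sqrt n}{\varepsilon^2},$$
*then with probability at least $9/10$ its error exceeds that of the best halfspace by at most $\varepsilon$.*

**Corollary 5.** *For fixed $k$, halfspaces over $k$-sparse vectors are agnostically learnable in polynomial time from $\tilde O(d^{k/2}/\varepsilon^2)$ examples under every distribution with $\kappa\le\mathrm{polylog}(d)$.*

## 6 Conclusion

We have shown that one semidefinite program learns halfspaces over sparse vectors at the rate conjectured in [DLS13], provided one feature depends weakly on each half of the rest. The size of the weights plays no role. The table summarizes the case $k=3$.

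| Method | Polynomial time | Examples |
|---|---|---|
| Empirical risk minimization | no | $O(d/\varepsilon^2)$ |
| Unfolding [DLS13] | yes | $\tilde O(d^2/\varepsilon^2)$ |
| Reshaped kernel, any distribution | yes | $\tilde O(\sqrt\kappa\,d^{3/2}/\varepsilon^2)$ |
| Reshaped kernel, $\kappa\le\mathrm{polylog}(d)$ | yes | $\tilde O(d^{3/2}/\varepsilon^2)$ |

By Proposition 1, the exponent in the last line is optimal if noisy 3-XOR is hard.

The conjecture was stated for all distributions, and our argument does not remove the factor $\sqrt\kappa$. The nuclear norm controls $K^\square$ on average over its rows and columns, while a strongly dependent distribution can concentrate on a few of them. We do not know whether Theorem 2 holds with the stronger conclusion $\gamma_2(K^\square)\le\mathrm{polylog}(N)$.

## A Proofs for Sections 3 and 4

A *dyadic block* of an ordered list is a set of positions $\{r2^e+1,\dots,(r+1)2^e\}$. Every prefix of the list is a disjoint union of dyadic blocks of distinct sizes.

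**Proof of Lemma 1.** For one comparison, sort the rows by decreasing $F$. Each column then selects a prefix. Represent a row by the indicator vector of the blocks that contain it. Represent a column by the indicator vector of the blocks that make up its prefix. There are at most $2\Lambda$ block sizes, so $\gamma_2\le2\Lambda$. The complement has $\gamma_2\le1+2\Lambda$.

A Boolean function of $t$ comparisons is a sum of at most $2^t$ entrywise products of $t$ such matrices. The norm $\gamma_2$ is submultiplicative under entrywise products, as one sees by tensoring the factorizations. ∎

**Proof of Lemma 2.** A scheme with a finite error has $|\mu|,|\nu|\ge1$. So property 2 is trivial if $W<1$, and we may take every $\tau_i=\infty$. Assume now that $W\ge1$. The argument adapts [CJMW19, JMW20].

Fix a power of two $\beta\in[1,W]$. Give a scheme $E=(\mu,\nu)$ the cost
$$\operatorname{cost}(E)=\beta|\mu|/W+|\nu|/\beta,$$
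and let $e_i(E)$ be its error on $w_i$. Only finitely many error vectors occur. For each finite one, choose a cheapest scheme whose errors are no larger; this is a linear program. The chosen schemes form a finite set $\mathcal S$, and they have positive costs.

Put $c_0=1/(2\Lambda)$. For $\mathcal C\subseteq\mathcal S$, let $e_i(\mathcal C)=\min_{E\in\mathcal C}e_i(E)$, with $\min\emptyset=\infty$. We claim that some random $\mathcal C$ has expected total cost at most $c_0$ and satisfies
$$\frac1N\sum_i\Pr[e_i(E)<e_i(\mathcal C)]\le\frac{\operatorname{cost}(E)}{c_0}\qquad\text{for all }E\in\mathcal S. \tag{A.1}$$

By the minimax theorem, it suffices to consider weights $y_E\ge0$ with $\sum_Ey_E\operatorname{cost}(E)=c_0$. For these we must find a random $\mathcal C$, of expected cost at most $c_0$, for which the $y$-weighted sum of the left sides is at most $1$. Include each $E$ independently with probability $1-e^{-y_E}\le y_E$. For each $i$, ordering the schemes by $e_i$ gives
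$$\sum_Ey_E\Pr[e_i(E)<e_i(\mathcal C)]\le\sum_Ey_E\exp\Big(-\sum_{E':\,e_i(E')\le e_i(E)}y_{E'}\Big)\le\int_0^\infty e^{-u}\,du=1.$$
This proves the claim.

Let $\tau_i^\beta$ be a median of $e_i(\mathcal C)$. If $e_i(E)<\tau_i^\beta$, then the $i$-th probability in (A.1) is at least $1/2$. Hence
$$\frac1N\#\{i:e_i(E)<\tau_i^\beta\}\le4\Lambda\operatorname{cost}(E). \tag{A.2}$$
By the choice of $\mathcal S$, this holds for all schemes $E$.

Draw $\Lambda$ independent copies of $\mathcal C$. With probability at least $1-N2^{-\Lambda}\ge3/4$, every $i$ has error at most $\tau_i^\beta$ in some copy. With probability at least $1/2$, the total cost is at most $1$. Fix an outcome with both properties, and add up all its schemes. The sum has $|\mu||\nu|\le W$, and it has error at most $\tau_i^\beta$ on each $w_i$.

There are at most $\Lambda$ values of $\beta$. Setting $\tau_i=\min_\beta\tau_i^\beta$ gives property 1.

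For property 2, we may assume that $|\mu|,|\nu|\ge1$ and $|\mu||\nu|\le W$. Then $\sqrt{W|\nu|/|\mu|}$ lies in $[1,W]$. Round it down to a power of two $\beta$. For this $\beta$ the cost is at most $3\sqrt{|\mu||\nu|/W}$, and (A.2) applies. ∎

**Proof of Lemma 3.** Let $\delta(g,u)$ be the fraction of $i$ with $n_i(g)>u$. The sum in the lemma equals $N^2\sum_g\int_0^\infty\delta(g,u)^2\,du$.

For $\delta\in\{2^{-r}:0\le r\le\lceil\log_2N\rceil\}$, the set $\{u\ge0:\delta(g,u)\ge\delta\}$ is an interval $[0,\nu_\delta(g))$. This defines a measure $\nu_\delta$ on $V$. Every nonzero $\delta(g,u)$ is at least $1/N$, so the sum in the lemma is at most
$$4N^2\sum_\delta\delta^2|\nu_\delta|. \tag{A.3}$$

Fix $\delta$. For each $i$ we build a measure on $V\times V$. For every $g$, take mass $\min\{n_i(g),\nu_\delta(g)\}$ from the restriction of $\mu$ to $g_i^{-1}(g)$, and place the mass taken from $x$ at $(-x,g)$. The marginals are at most the reflection $\mu^-$ of $\mu$ and $\nu_\delta$. Every point of the support satisfies $|-x+g-w_i|<\tau_i$. The total masses $t_i$ of these measures satisfy
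$$\frac1N\sum_it_i=\sum_g\int_0^{\nu_\delta(g)}\delta(g,u)\,du\ge\delta|\nu_\delta|.$$

For $t>0$, the scheme $(\mu^-/t,\nu_\delta/t)$ has error below $\tau_i$ on $w_i$ whenever $t_i\ge t$. By Lemma 2, the fraction of such $i$ is at most $\rho/t$, where $\rho=12\Lambda\sqrt{|\mu||\nu_\delta|/W}$. So the $r$-th largest $t_i$ is at most $\rho N/r$, and the average is at most $\rho\Lambda$.

Comparing the two bounds gives $\delta^2|\nu_\delta|\le144\Lambda^4|\mu|/W$. Substitute this in (A.3), which has at most $\Lambda$ terms. ∎

**Proof of Theorem 2.**

*Step 1: cutting the sign function into levels.* Let $T=\lfloor\log_2N\rfloor$ and $W_s=N/2^s$. Let $V_s$ be the set of sums of at most $s+1$ terms from $\{\pm a_i,\pm b_j\}$. Then $\log_2|V_s|\le C\Lambda^2$ for $s\le T+1$.

Even levels split the $b_j$, and odd levels split the $a_i$. At level $0$, use the scheme in which $\mu$ is the sum of unit masses at the $b_j$ and $\nu$ is a unit mass at $0$. Its tolerances are $\tau_0\equiv0$. At each level $1\le s\le T+1$, apply Lemma 2 with $V_s$ and $W_s$ to get schemes and tolerances $\tau_s$. Since $W_{T+1}<1$, we have $\tau_{T+1}\equiv\infty$.

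Regard each $\tau_s$ as a function of $(i,j)$, and set
$$\Theta_s(i,j)=\min_{s\le t\le T+1}\frac{\tau_t}{t+1}.$$
Then $0=\Theta_0\le\dots\le\Theta_{T+1}=\infty$. Each $\Theta_s$ is the minimum of a function of $i$ and a function of $j$, so it takes at most $2N$ values.

A sufficiently small increase in $c$ does not change $h_c$. We may therefore restrict to those $c$ for which $c+y+p\ne0$ for all $y,p\in V_{T+1}$. Write $v=a_i+b_j+c$, which is then nonzero.

Let $S$ be clipping to $[-1,1]$, with the conventions $S(v/0)=\operatorname{sign}v$ and $S(v/\infty)=0$. Then
$$h_c=\sum_{s=0}^T\big[S(v/\Theta_s)-S(v/\Theta_{s+1})\big]. \tag{A.4}$$
We treat an even $s$. For odd $s$, exchange the roles of $i$ and $j$, which only transposes the reshaped kernel.

The $s$-th term vanishes unless $\Theta_s<\Theta_{s+1}$. In that case $\tau_s(j)=(s+1)\Theta_s<\infty$. Assign each $j$ with finite $\tau_s(j)$ to one level-$s$ scheme that has error at most $\tau_s(j)$ on $b_j$.

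Fix one of these schemes $(\mu,\nu)$, and let $J$ be the set of indices assigned to it. By symmetry assume $|\nu|\le|\mu|$, so that $|\nu|\le\sqrt N$. For $j\in J$, let $\sigma_j$ be a splitting with error at most $\tau_s(j)$ on $b_j$. Put $\sigma_j=0$ for $j\notin J$. Let $G_c$ be the $s$-th term of (A.4) multiplied by $\mathbf 1[j\in J]$.

*Step 2: separating the dependence on $c$.* Take $(i,j)$ with $j\in J$ and $\Theta_s<\Theta_{s+1}$, and take $(x,y)$ in the support of $\sigma_j$. Put
$$p=a_i+x\in V_{s+1},\qquad q=-c-y\notin V_{s+1},\qquad\xi=x+y-b_j.$$
Then $v=p-q-\xi$ and $|\xi|\le(s+1)\Theta_s$.

Fix a balanced binary search tree with keys $V_{s+1}$. It has depth at most $C\Lambda^2$. The search paths of $p$ and $q$ agree until they reach a key in the closed interval between $p$ and $q$. There the path of $p$ ends or the two paths separate. So exactly one key $g$ lies on both paths and between $p$ and $q$. Set
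$$\varsigma=\operatorname{sign}(g-q),\qquad\Delta=|g-q|>0,\qquad\zeta=\varsigma(p-g-\xi).$$
Then $v=\varsigma(\zeta+\Delta)$ and $\zeta\ge-(s+1)\Theta_s$.

For $\theta\in\{\Theta_s,\Theta_{s+1}\}$, define $I(\infty)=0$ and, for finite $\theta$,
$$I(\theta)=\int_0^{s+2}\mathbf 1[\,|\zeta+u\theta|<\theta\,]\ \mathbf 1[\theta\ge\Delta/u]\,du.$$
We have $S(v/\theta)=\varsigma\,(\mathbf 1[\theta<\infty]-I(\theta))$. For $0<\theta<\infty$, this follows by integrating $S'(\zeta/\theta+u)$ over $u\ge\Delta/\theta$, since that derivative vanishes for $u>s+2$. For $\theta=0$ we have $\xi=0$, and both sides equal $\varsigma$.

If $G_c(i,j)\ne0$, then $|v|<\Theta_{s+1}$. Hence
$$|p-g|\le|v|+|\xi|<(s+2)\Theta_{s+1}\le\tau_{s+1}(i).$$
We may therefore insert the indicator of this inequality:
$$G_c(i,j)=\varsigma\,\mathbf 1[\,|p-g|<\tau_{s+1}(i)\,]\,\Big(\mathbf 1[\Theta_{s+1}=\infty]-I(\Theta_s)+I(\Theta_{s+1})\Big). \tag{A.5}$$

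Now average (A.5) over $\sigma_j$, and expand it in two ways.

- Sum over the depth $r$ of $g$ and over the value of $\varsigma$. Let $g^r(\cdot)$ be the key at depth $r$ on a search path, when it exists. The correct pair $(r,\varsigma)$ is the unique one with $g^r(p)=g^r(q)$, $\operatorname{sign}(g^r(q)-q)=\varsigma$ and $\varsigma(p-g^r(p))\ge0$.
- List the values of the function $\theta$ in decreasing order. The condition $\theta\ge\Delta/u$ selects a prefix. Write the prefix as a union of dyadic blocks, and sum over the block size.

This expresses $G_c$ as a sum and integral of functions
$$H_c(i,j)=\sum_{x,y}\sigma_j(x,y)\,\chi_c(y)\,\phi(i,j,x,y)\,\mathbf 1[\lambda(i,j,x)=\lambda_c(y)]. \tag{A.6}$$
Each is indexed by $r$, $\varsigma$, one of the three terms of (A.5) and, for the last two terms, $u$ and a block size. Its ingredients are as follows.

- $\lambda(i,j,x)$ consists of $g^r(p)$ and the block of the given size that contains $\theta(i,j)$. For the first term there is no block.
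- $\chi_c(y)\in\{-1,0,1\}$ and $\lambda_c(y)$ depend only on $c$ and $y$. They record the sign, the key $g^r(q)$ and the selected block. We set $\chi_c(y)=0$ if that key or block does not exist, or if $\operatorname{sign}(g^r(q)-q)\ne\varsigma$.
- $\phi\in\{0,1\}$ does not depend on $c$. It indicates that $g=g^r(p)$ exists, that $\Theta_s<\Theta_{s+1}$, and that $0\le\varsigma(p-g)<\tau_{s+1}(i)$. For the first term it also requires $\Theta_{s+1}=\infty$. For the other two it also requires $\theta<\infty$ and $|\zeta+u\theta|<\theta$.

Collecting all levels and schemes gives $h_c=\int H_c\,d\pi$. The measure $\pi$ on indices does not depend on $c$, and $|\pi|\le C\Lambda^6$. By Cauchy–Schwarz,
$$h_ch_c^\top\preceq|\pi|\int H_cH_c^\top\,d\pi.$$
It remains to find, for each index, a $\Lambda^C$-admissible kernel that dominates $H_cH_c^\top$ for all $c$.

*Step 3: the kernel.* Write $\sigma_j^1$ and $\sigma_j^2$ for the marginals of $\sigma_j$. Define
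$$\omega(y)=\frac1N\sum_j\sigma_j^2(y)+\frac{\nu(y)}{|\nu|},\qquad \Phi_{y,\lambda}(i,j)=\sum_x\sigma_j(x,y)\,\phi(i,j,x,y)\,\mathbf 1[\lambda(i,j,x)=\lambda].$$
We omit every $y$ with $\omega(y)=0$. We have $\sum_y\omega(y)\le2$ and $H_c=\sum_y\chi_c(y)\Phi_{y,\lambda_c(y)}$. So Cauchy–Schwarz gives
$$H_cH_c^\top\preceq K:=2\sum_{y,\lambda}\frac{\Phi_{y,\lambda}\Phi_{y,\lambda}^\top}{\omega(y)}.$$
Since $\sigma_j^2(y)/\omega(y)\le|\nu|$, each diagonal entry of $K$ is at most
$$2\sum_y\frac{(\sigma_j^2(y))^2}{\omega(y)}\le2|\nu|\le2\sqrt N.$$

*Step 4: the nuclear norm.* Expanding the kernel gives
$$K[(i,j),(i',j')]=2\sum_{x,y,x'}\frac{\sigma_j(x,y)\sigma_{j'}(x',y)}{\omega(y)}\,Q,$$
where
$$Q=\phi(i,j,x,y)\,\phi(i',j',x',y)\,\mathbf 1[\lambda(i,j,x)=\lambda(i',j',x')].$$

For $x\in V_s$, define $g_i(x)=g^r(a_i+x)$ when this key exists and its distance from $a_i+x$ is less than $\tau_{s+1}(i)$. Let $n_i(g)=\mu\{x:g_i(x)=g\}$. If $Q=1$, then $g_i(x)$ and $g_{i'}(x')$ are defined and have a common value $g$.

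Let $o(i,i',g)$ be $1$, $\frac12$ or $0$ according as $n_i(g)$ is less than, equal to or greater than $n_{i'}(g)$. Exchanging the primed and unprimed variables preserves $Q$ and replaces $o$ by $1-o$. It also only permutes the rows and the columns of a reshaped matrix. Therefore $\|K^\square\|_*\le4\sum_x\|M_x\|_*$, where
$$M_x[(i,i'),(j,j')]=\sum_{y,x'}\frac{\sigma_j(x,y)\sigma_{j'}(x',y)}{\omega(y)}\,Q\,o(i,i',g_i(x)).$$

Fix $x$, and view $Q$ as a matrix with rows $(i,i')$ and columns $(j,j',y,x')$. We claim that it is a Boolean function of $O(1)$ comparisons.

- The row determines $p$, $g=g^r(p)$, $a_{i'}$, $\tau_{s+1}(i)$ and $\tau_{s+1}(i')$. The column determines $x'$, $\xi$ and $\xi'$.
- The condition $g^r(a_{i'}+x')=g$ says that $a_{i'}+x'$ lies in the interval spanned by the subtree of $g$. This takes two comparisons. Given it, we may use $g$ as the key in the primed conditions.
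- Each of $\Theta_s$ and $\Theta_{s+1}$, primed or not, is the minimum of a row quantity and a column quantity. One comparison decides which is smaller.
- After these cases are fixed, each remaining inequality compares a row quantity with a column quantity, possibly a constant one. Equality of the two blocks takes at most two more comparisons.

The factor $o$ depends only on the row. So Lemma 1 gives $\gamma_2(Qo)\le\Lambda^C$. Moreover, the rows of $Qo$ vanish outside
$$\mathcal R_x=\{(i,i'):g=g_i(x)\text{ is defined and }n_i(g)\le n_{i'}(g)\}.$$

Take a factorization of $Qo$, and sum its column vectors over $(y,x')$ with the weights in $M_x$. The nuclear norm of a product is at most the product of the Frobenius norms. Hence
$$\|M_x\|_*\le\Lambda^C\Big(|\mathcal R_x|\sum_{j,j'}w_x(j,j')^2\Big)^{1/2},\qquad w_x(j,j')=\sum_y\frac{\sigma_j(x,y)\,\sigma_{j'}^2(y)}{\omega(y)}.$$

The second summand of $\omega$ gives $w_x(j,j')\le|\nu|\sigma_j^1(x)\le|\nu|\mu(x)$. The first summand gives $\sum_{j'}w_x(j,j')\le N\sigma_j^1(x)$, and so $\sum_{x,j,j'}w_x(j,j')\le N^2$. By Cauchy–Schwarz over $x$,
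$$\sum_x\|M_x\|_*\le\Lambda^CN\Big(|\nu|\sum_x\mu(x)|\mathcal R_x|\Big)^{1/2}.$$

Finally, Lemma 3 at level $s+1$ gives
$$\sum_x\mu(x)|\mathcal R_x|\le\sum_{i,i',g}\min\{n_i(g),n_{i'}(g)\}\le576\Lambda^5N^2|\mu|/W_{s+1}.$$
Since $|\mu||\nu|\le W_s=2W_{s+1}$, we obtain $\|K^\square\|_*\le\Lambda^CN^2$. ∎

## B Proofs for Section 5

We use the matrix Khintchine inequality [Tro15, Theorem 4.1.1]. For fixed $d_1\times d_2$ matrices $A_t$ and independent uniform signs $\eta_t$,
$$\mathbb E\Big\|\sum_t\eta_tA_t\Big\|\le\sqrt{2\ln(d_1+d_2)}\ \max\Big\{\Big\|\sum_tA_tA_t^\top\Big\|,\Big\|\sum_tA_t^\top A_t\Big\|\Big\}^{1/2}. \tag{B.1}$$

**Proof of Theorem 3.** Let $K$ witness $f\in\mathcal F$. Apply Cauchy–Schwarz over $\ell$, and then use $K\succeq f_\ell f_\ell^\top$:
$$\Big(\sum_t\eta_tf(i_t,j_t,\ell_t)\Big)^2\le n\sum_{t,t':\,\ell_t=\ell_{t'}}\eta_t\eta_{t'}K[(i_t,j_t),(i_{t'},j_{t'})]\le n\big(mR\sqrt N+RN^2\|Y\|\big).$$
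Here $Y=\sum_{(t,t')\text{ linked}}\eta_t\eta_{t'}\,e_{(i_t,i_{t'})}e_{(j_t,j_{t'})}^\top$. It remains to prove that $\mathbb E\|Y\|\le C\Lambda\sqrt D$.

For $U\subseteq[m]$, let $Y_U$ keep the terms with $t\in U$ and $t'\notin U$. For a uniformly random $U$ we have $Y=4\,\mathbb E_UY_U$, so we may fix $U$. Then
$$Y_U=\sum_{t\in U}\eta_tA_t,\qquad A_t=e_{i_t}e_{j_t}^\top\otimes B_{\ell_t},\qquad B_\ell=\sum_{t'\notin U:\,\ell_{t'}=\ell}\eta_{t'}e_{i_{t'}}e_{j_{t'}}^\top.$$

Let $\deg(i,\ell)$ count the $t\in U$ with $(i_t,\ell_t)=(i,\ell)$. We have
$$\sum_{t\in U}A_tA_t^\top=\sum_{i,\ell}\deg(i,\ell)\,e_ie_i^\top\otimes B_\ell B_\ell^\top=ZZ^\top,$$
where
$$Z=\sum_{t'\notin U}\eta_{t'}Z_{t'},\qquad Z_{t'}=\sum_i\sqrt{\deg(i,\ell_{t'})}\ e_{(i,i_{t'})}e_{(i,\ell_{t'},j_{t'})}^\top.$$

Both $\sum Z_{t'}Z_{t'}^\top$ and $\sum Z_{t'}^\top Z_{t'}$ are diagonal. The entries of the first count linked pairs in one row, so they are at most $D$. The entries of the second are at most $M^2$, where $M$ is the largest number of examples that share a value of $(i,\ell)$ or of $(j,\ell)$. Those examples form $M(M-1)$ linked pairs in one row or column, so $M\le2\sqrt D$.

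By (B.1), $\mathbb E\|Z\|\le C\sqrt{\Lambda D}$. The same argument, with $i$ and $j$ exchanged, bounds $\mathbb E\|\sum_tA_t^\top A_t\|^{1/2}$. Apply (B.1) to the signs in $U$, conditionally on the others, to get $\mathbb E\|Y_U\|\le C\Lambda\sqrt D$. ∎

**Proof of Lemma 4.** Suppose that each of $X_1,\dots,X_L$ is a sum of independent variables in $[0,B]$ and has mean at most $\bar\mu$. Then $\mathbb Ee^{X_r/B}\le e^{2\bar\mu/B}$, and Jensen's inequality gives
$$\mathbb E\max_rX_r\le2\bar\mu+B\ln L. \tag{B.2}$$

Put $u=m\gamma$. By symmetry it suffices to bound the rows. As in the previous proof, we lose only a factor $4$ by fixing $U$ and counting linked pairs with $t\in U$ and $t'\notin U$. Let $\deg'(i',\ell)$ count the examples outside $U$ with those indices. We apply (B.2) three times, with $L\le N^2$.

First, $P(i',\ell)\le\gamma$, so $\mathbb E\max\deg'\le2u+C\Lambda$.

Second, consider
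$$X_{ii'}=m\sum_\ell P(i,\ell)\deg'(i',\ell)=\sum_{t'\notin U}\mathbf 1[i_{t'}=i']\,mP(i,\ell_{t'}).$$
Its terms are at most $u$, and its mean is at most $u^2$ by Cauchy–Schwarz. So $\mathbb E\max X_{ii'}\le2u^2+C\Lambda u$.

Third, condition on the examples outside $U$. The count for row $(i,i')$ is $\sum_{t\in U}\mathbf 1[i_t=i]\deg'(i',\ell_t)$. Its terms are at most $\max\deg'$, and its mean is at most $X_{ii'}$. So the largest count has expectation at most
$$2\,\mathbb E\max X_{ii'}+C\Lambda\,\mathbb E\max\deg'\le C(u+\Lambda)^2.\qquad∎$$

**Proof of Theorem 4.** Step 1 of the learner creates at most $2N$, $2N$ and $2n$ copies in the three coordinates.

If $P(i)>2/N$, a Chernoff bound gives $\hat P(i)\ge P(i)/2$ except with probability $e^{-m/(4N)}$. The same holds for $j$, and for $\ell$ when $P(\ell)>2/n$. Every index has at least one copy. So with probability at least $0.99$, the numbers of copies are all at least
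$$NP(i)/2,\qquad NP(j)/2,\qquad n\max\{P(\ell),1/n\}/2.$$
Condition on this event. By (1.2), the distribution on copies satisfies the hypothesis of Lemma 4 with $\gamma^2=8\kappa/(N^2n)$.

Combine Theorem 3 with Lemma 4. Using $n\le N$, $\kappa\ge1/2$ and $m\ge N\sqrt n$, we get
$$\mathbb E\sup_{f\in\mathcal F}\Big(\sum_t\eta_tf(i_t,j_t,\ell_t)\Big)^2\le\Lambda^Cn\big(m\sqrt N+N^2(m\gamma+\Lambda)\big)\le\Lambda^C\,m\sqrt\kappa\,N\sqrt n.$$
Take the constant in the theorem large enough. By symmetrization and Markov's inequality, with probability at least $0.97$ every $f\in\mathcal F$ has empirical correlation with the label within $\varepsilon/4$ of $\mathbb E[zf]$.

Let $h^*$ be a best halfspace, and give each copy the weight of its original. By Theorem 2, $h^*\in\mathcal F$. The solution found in step 2 therefore satisfies
$$\mathbb E[z\bar f]\ge\mathbb E[zh^*]-\varepsilon/2-1/m\ge\mathbb E[zh^*]-\varepsilon.$$

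For $\vartheta$ uniform in $[-1,1]$, the expected error of $\operatorname{sign}(\bar f-\vartheta)$ is $(1-\mathbb E[z\bar f])/2$. So some threshold has error within $\varepsilon/2$ of that of $h^*$. Thresholds of a fixed function have VC dimension at most one. Hence, with probability at least $0.97$, step 3 loses at most another $\varepsilon/2$. The total failure probability is below $1/10$.

The feasible pairs $(f,K)$ form a convex set of polynomial dimension and diameter. It contains a ball of inverse polynomial radius around $(0,I)$, and it has a polynomial-time weak separation oracle. The ellipsoid method therefore performs step 2 in time $\mathrm{poly}(N,m)$. The other two steps also take polynomial time. ∎
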